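# Throughput Gain and Complexity of Routing with Full Mutual Information Accumulation in Interference-Free Networks with Light-Tailed Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case throughput gain obtained when receivers keep all partial information about a packet and combine it across transmitters. We consider interference-free, decode-and-forward, block-fading networks without instantaneous channel knowledge at the transmitters. The fading obeys an exponential moment condition that covers Rayleigh and Rician channels. If each node has at most $\Delta$ potential receivers, the capacity region with full mutual information accumulation is at most $\ln\Delta+\ln\ln\Delta+O(1)$ times that of hop-by-hop rateless transmission. Directed Rayleigh networks attain this factor up to an additive constant, even against all policies that do not combine across transmitters. For $N$-node networks in which a packet is at least $\varepsilon^{-2}\ln(N^2/\varepsilon)$ times the mean information per timeslot on every link, we compute a policy with a fraction $1-O(\varepsilon)$ of the optimal throughput in quasi-polynomial time. The same algorithm is a quasi-polynomial approximation scheme for minimum-delay accumulative routing over static links. Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm approximates either optimum within $(\ln N)^{1-\beta}$, for any fixed $\beta\in(0,1)$.

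## I. Introduction

A transmission in a wireless multi-hop network reaches many nodes that cannot decode it. With rateless codes, these nodes can store what they hear and complete the packet later, possibly from other transmitters. This is mutual information accumulation (MIA). It makes routing difficult, because the value of a transmission depends on the entire history of the packet.

Without accumulation, throughput-optimal routing is well understood. The backpressure principle is due to Tassiulas and Ephremides [1], and the DIVBAR algorithm of Neely and Urgaonkar [2] extends it to unreliable broadcast links. Yang, Liu and Draper [3] gave optimal policies when decoding relies on a single transmitter. Feng and Molisch [4] treated fading links with renewal (RMIA), in which partial information is erased as soon as some neighbor decodes. They proved DIVBAR-RMIA optimal within that class, and showed that retaining the information does at least as well. Their analysis leaves open how much retention can be worth, and whether an efficient algorithm can obtain that gain.

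Accumulation across transmitters has mostly been studied for one packet on static links. Chen et al. [5] formulated the minimum-energy problem, proved hardness results, and showed that shortest paths can be arbitrarily far from optimal. Draper et al. [6] gave a heuristic based on linear programming. Urgaonkar and Neely [7] solved the minimum-delay problem by a search over all subsets of relays. The closest bound on a gain that we know is that of Khabbazian and Gharouni Saffar [8]. For broadcast energy in static planar networks, they found a constant gain for path-loss exponents above two and a worst-case gain of $\Theta(\log N)$ at exponent two.

Here we allow arbitrary topologies, multiple commodities and adaptive control, under the model and fading condition of Section II. The contributions are the following.

- We show that the largest throughput gain of full MIA over hop-by-hop transmission, among networks of out-degree at most $\Delta$, is $\ln\Delta+\ln\ln\Delta+O(1)$. The upper bound covers overhearing, opportunistic forwarding, multiple copies and central control together.
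- In strongly connected networks, a distributed backpressure algorithm therefore supports the interior of the full MIA region scaled down by this factor.
- For long packets, we give a quasi-polynomial approximation scheme for the full MIA throughput. It also applies to the minimum-delay problem of [7] and to the minimum-energy problem of [5] without energy caps.
- Unless 3SAT with $\nu$ clauses can be solved in time $O(2^{\nu^{1-\delta}})$ for some $\delta>0$, polynomial time cannot improve the exponent of the logarithmic guarantee, even for long packets.

Section II gives the model, and Section III compares the capacity regions. Section IV describes two algorithms. Section V states their guarantees and the hardness result, and Section VI concludes. The longer proofs are in the appendices.

## II. Network Model

There are $N$ nodes, and the network is initially empty. Node $n$ has a set $\mathcal K_n$ of potential receivers, with $|\mathcal K_n|\le\Delta$. Links are directed, and in-degrees are unrestricted. Packets for destination $c$ arrive at node $s\ne c$ at mean rate $\lambda_s^{(c)}$. Arrivals are i.i.d. across timeslots, bounded by $A_{\max}$, and independent of the channels.

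As in [4], each node may transmit one packet per timeslot, and transmissions do not interfere. Information is measured in units of the packet entropy $H_0$. A transmission by $n$ gives each $k\in\mathcal K_n$ an amount $R_{nk}\ge0$ with mean $\mu_{nk}>0$. Absent links have $\mu_{nk}=0$. The vectors $(R_{nk})_k$ are independent across transmitters and i.i.d. across timeslots. The entries of one vector may be dependent.

### A. Routing with Full Mutual Information Accumulation

A node is *informed* about a packet if it is the source or has received a total of at least 1 about that packet. An *MIA policy* is any causal rule under which only informed nodes transmit a packet. It may be centralized, keep many copies, and know all past channel realizations, but not those of the current timeslot. There is no coding across packets.

Let $Y_s^{(c)}(t)$ count the packets from $s$ delivered to $c$ in $t$ timeslots. A policy *supports* $\lambda$ if $Y_s^{(c)}(t)/t\to\lambda_s^{(c)}$ almost surely for all $s,c$. The supportable matrices form the region $\Lambda_{\rm MIA}$.

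A *single-transmitter policy* lets a node decode only when its information from one transmitter reaches 1. The corresponding region is $\Lambda_{\rm ST}$. This class includes DIVBAR and all RMIA policies. For any region $\Lambda_X$, the *throughput* in direction $\lambda$ is $\rho_X(\lambda)=\sup\{\rho:\rho\lambda\in\Lambda_X\}$.

### B. The Fading Condition

Throughout, we assume on every link that
$$\mathbb E\,e^{\theta R_{nk}}\le\frac1{1-\theta\mu_{nk}}\qquad\text{for all real }\theta<1/\mu_{nk}.\tag{1}$$
Let $T_{nk}\ge1$ be the expected number of timeslots that $n$ alone needs to inform $k$.

**Lemma 1.** *Condition (1) holds if $R_{nk}=\log_2(1+\mathrm{SNR})/H_0$ and the SNR has a log-concave tail. This includes Rayleigh, Rician, Nakagami-$m$ with $m\ge1$, and constant channels. Under (1),*
$$1/\mu_{nk}\le T_{nk}\le1/\mu_{nk}+2.\tag{2}$$

*Proof.* The function $-\ln\Pr\{R\ge x\}=-\ln\Pr\{\mathrm{SNR}\ge2^{H_0x}-1\}$ is convex and vanishes at 0. So the tail of $R$ crosses $e^{-x/\mu}$ at most once, from above. The means are equal, so $R$ is dominated in the convex order by an exponential variable of mean $\mu$. This gives (1).

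Expanding (1) at $\theta=0$ gives $\mathbb ER^2\le2\mu^2$. Lorden's inequality [9] bounds the expected overshoot of the accumulated sum over any level by $\mathbb ER^2/\mu$. Wald's identity now gives (2). ∎

## III. Network Capacity Region with Full Mutual Information Accumulation

### A. The network capacity region with long packets

A *schedule* from $s$ to $c$ is a sequence of distinct nodes $s=v_0,\dots,v_m=c$ with airtimes $t_{v_i}\ge0$ such that
$$\sum_{i<j}t_{v_i}\mu_{v_iv_j}\ge1\qquad(1\le j\le m).$$
Other nodes have airtime zero. For prices $w_n\ge0$, let $C_s^{(c)}(w)$ be the least cost $\sum_nw_nt_n$ of a schedule.

The *fluid region* $\Lambda_{\rm FL}$ consists of the matrices that can be split into rates $f_\sigma$ on schedules $\sigma$ so that $\sum_\sigma f_\sigma t_n^\sigma\le1$ for all $n$. There are finitely many node sequences, and each defines a polyhedron of airtimes. Linear programming duality therefore gives
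$$\lambda\in\Lambda_{\rm FL}\iff\sum_{s,c}\lambda_s^{(c)}C_s^{(c)}(w)\le\sum_nw_n\quad\text{for all }w\ge0.\tag{3}$$
We call the packets *$\varepsilon$-long* if $\mu_{\max}:=\max_{n,k}\mu_{nk}\le\varepsilon^2/\ln(N^2/\varepsilon)$.

**Lemma 2.** *Assume (1), $0<\varepsilon<1$, and $\varepsilon$-long packets. Then*
$$(1-\varepsilon)^3\Lambda_{\rm FL}\subseteq\Lambda_{\rm MIA}\subseteq(1-\varepsilon)^{-3}\Lambda_{\rm FL}.$$
*Moreover, every $\lambda\in\Lambda_{\rm ST}$ and $w\ge0$ satisfy $(1-\varepsilon)^3\sum_{s,c}\lambda_s^{(c)}d_w(s,c)\le\sum_nw_n$, where $d_w$ is the shortest-path distance for link lengths $w_n/\mu_{nk}$.*

The proof is in Appendix A.

### B. Network capacity region: MIA versus hop-by-hop transmission

In hop-by-hop transmission, a node selects one receiver and transmits until that receiver decodes. Its region $\Lambda_{\rm HOP}$ is the set of $\lambda$ that admit flows $f_{nk}^{(c)}\ge0$ with
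$$\lambda_n^{(c)}+\sum_kf_{kn}^{(c)}\le\sum_kf_{nk}^{(c)}\quad(n\ne c),\qquad\sum_{k,c}f_{nk}^{(c)}T_{nk}\le1.$$
By duality, $\lambda\in\Lambda_{\rm HOP}$ exactly when every $\mathbf Q\ge0$ with $Q_c^{(c)}=0$ satisfies
$$\sum_{s,c}\lambda_s^{(c)}Q_s^{(c)}\le\sum_nw_n(\mathbf Q),\qquad w_n(\mathbf Q):=\max_{c,\;k\in\mathcal K_n}\frac{(Q_n^{(c)}-Q_k^{(c)})^+}{T_{nk}}.\tag{4}$$

**Theorem 1.** *Under (1), for every packet length,*
$$\Lambda_{\rm MIA}\subseteq\Gamma(\Delta)\,\Lambda_{\rm HOP},\qquad\Gamma(\Delta):=\min_{\theta>0}\,(\theta+2)\Big(1+\frac{\Delta}{e^\theta-1}\Big).$$
*As $\Delta\to\infty$, $\Gamma(\Delta)\le\ln\Delta+\ln\ln\Delta+3+o(1)$.*

The proof, in Appendix B, places the nodes on a line according to $\mathbf Q$. A barrier moves along the line at speed $\theta+2$ per unit of priced airtime. The packet can outrun the barrier only if a node ahead of it decodes, and one potential function bounds the total of these jumps. Receiver diversity and accumulation are charged to the same logarithm, so their gains do not multiply.

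**Theorem 2.** *There is a constant $C_0$ such that, for all large $\Delta$, some network with independent Rayleigh links, out-degree at most $\Delta$ and one source–destination pair has*
$$\frac{\rho_{\rm MIA}}{\max\{\rho_{\rm ST},\rho_{\rm HOP}\}}\ge\ln\Delta+\ln\ln\Delta-C_0.$$

The construction is in Appendix C.

Some condition on the fading is necessary for Theorem 1. Suppose a source reaches each of $\Delta$ relays independently, with $R=1$ with probability $p$ and $R=0$ otherwise, and the relays have perfect links to the destination. The gain over hop-by-hop transmission then tends to $\Delta$ as $p\to0$.

## IV. Routing Algorithms with Mutual Information Accumulation

### A. Backpressure Routing with Hop-by-Hop Accumulation (BP-HOP)

Let $Q_n^{(c)}$ now be the backlog of commodity $c$ at node $n$. Each node works in its own sequence of epochs.

1. At the start of an epoch, node $n$ finds $(k,c)$ maximizing $(Q_n^{(c)}-Q_k^{(c)})/T_{nk}$.
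2. If the maximum is not positive, it idles for one timeslot.
3. Otherwise it transmits one packet of commodity $c$ until $k$ acknowledges it. The packet then moves to the queue of $k$, and all partial information about it is erased.

This is the usual backpressure rule with random service times, in the spirit of [1], [3], [4]. What is new is its guarantee relative to $\Lambda_{\rm MIA}$.

Waiting for the selected receiver matters. Under RMIA, a useless neighbor with very high SNR ends almost every epoch after one timeslot. A weak Rayleigh link then carries a rate close to $\Pr\{R_{nk}\ge1\}$, which can be an arbitrarily small fraction of $1/T_{nk}$.

### B. Routing with Sketched Accumulation (SKETCH-MIA)

This centralized algorithm finds a schedule from $s$ to $c$ for prices $w>0$ and accuracy $0<\varepsilon\le1/4$. Assume that $c$ is reachable from $s$.

Put $r_{nk}=\mu_{nk}/w_n$, so that cost becomes total airtime at rates $r$. Rescale $r$ so that the shortest path with lengths $1/r_{nk}$ has length $N^2/\varepsilon$. Set
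$$M=\lceil2N^2/\varepsilon\rceil,\quad\ell=\lfloor\log_2M\rfloor+1,\quad K=\ell/\varepsilon,\quad\eta=\frac{\varepsilon}{2K\ell^2},\quad q=\lceil\eta^{-2}\ln2N\rceil.$$

The algorithm builds a word $u_1\cdots u_j$ with $j\le M$. Each letter is a node that transmits for one unit of time. The word is divided into consecutive *blocks*. A new letter forms a block of size one, and whenever three blocks have equal size, the two older ones merge. There are thus one or two blocks of each size $1,2,4,\dots$ up to the largest, as in an exponential histogram [10].

A block $I$ is remembered only through a *sketch* $Z_I$, which is a multiset of $q$ nodes. A new letter is sketched by $q$ copies of itself. Write $Z(A)$ for the fraction of $Z$ that lies in $A$. Following the merge-and-reduce technique for samples, the merger of blocks with sketches $Z',Z''$ may take any sketch $Z$ such that
$$\Big|Z(A)-\tfrac12\big(Z'(A)+Z''(A)\big)\Big|\le\eta\quad\text{for all sets }A=\{n:r_{nk}\ge r_{zk}\},\tag{5}$$
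where $k$ and $z$ range over the nodes. Node $k$ *passes the test* if
$$\sum_I\frac{|I|}q\sum_{z\in Z_I}\min\{r_{zk},K/|I|\}\ge1-\varepsilon.\tag{6}$$

A *state* consists of $j$, the sketches, a node called the *head*, and $\ell$ registers that each hold at most one node. Initially $j=0$, the head is $s$, and the registers are empty. There are three moves.

1. **Transmit**, at cost 1: append the head to the word and update the sketches.
2. **Reserve**, at cost $1/r_{nk}$ when the head is $n$: write $k$ into a register.
3. **Switch**, at cost 0: make $k$ the head, provided that it is in a register or passes the test.

SKETCH-MIA computes a shortest path in this state graph to a state with head $c$.

## V. Performance Analysis

### A. Throughput performance of BP-HOP

**Theorem 3.** *Assume (1) and a strongly connected network. Suppose $\Gamma(\Delta)(\lambda+\varepsilon)\in\Lambda_{\rm MIA}$, where $\varepsilon>0$ is added to every entry with $s\ne c$. Then under BP-HOP*
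$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_{n,c}\mathbb E\,Q_n^{(c)}(\tau)<\infty.$$

The proof is in Appendix D.

### B. Near-optimality of SKETCH-MIA

**Theorem 4.** *Let $0<\varepsilon\le1/4$. Given the mean rates, each of the following can be done in time $N^{O(\varepsilon^{-4}\log^8(N/\varepsilon))}$, times a polynomial in the input length.*

*(a) For any mean rates and positive prices, find a schedule of cost at most $(1+O(\varepsilon))C_s^{(c)}(w)$.*

*(b) Under (1) and with $\varepsilon$-long packets, find for any traffic matrix $\lambda$ a policy that supports $(1-O(\varepsilon))\rho_{\rm MIA}(\lambda)\,\lambda$.*

With unit prices, $C_s^{(c)}$ is the minimum delay of [7, Sec. III]. If airtimes are read as energies, it is the uncapped minimum energy of [5].

The proof, in Appendix E, uses an extension of the wavepath property of [5], [7]. We convert an optimal schedule into a nearly optimal one in which each relay is either reserved directly or depends only weakly on each old transmission. Weak contributions can be estimated from a small sample.

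### C. Limits of polynomial-time algorithms

An algorithm *approximates* a maximum $\rho$ within $\alpha$ if it returns a number in $[\rho/\alpha,\rho]$, and analogously for a minimum.

**Theorem 5.** *Consider networks with independent Rayleigh links, one source–destination pair and $\mu_{\max}\le1/N$, specified by their mean rates. Suppose that $\rho_{\rm MIA}$ can be approximated either*

*(a) within $(\ln N)^{1-\beta}$ in polynomial time, for some fixed $\beta\in(0,1)$, or*

*(b) within some constant in time $N^{O((\ln N)^{0.49})}$.*

*Then 3SAT with $\nu$ clauses can be decided in time $O(2^{\nu^{1-\delta}})$ for some $\delta>0$. The same holds with the minimum delay in place of $\rho_{\rm MIA}$.*

This conclusion contradicts the Almost-Exponential Time Hypothesis [11, Hypothesis 3 and Lemma 4]. We do not use the Exponential Time Hypothesis itself, which [11] reports to be false. The proof is in Appendix F.

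## VI. Conclusions

In interference-free networks satisfying (1), full accumulation improves on hop-by-hop transmission by a worst-case factor of $\ln\Delta+\ln\ln\Delta+O(1)$. For long packets, nearly all of the gain can be obtained in quasi-polynomial time. Under the Almost-Exponential Time Hypothesis, polynomial time cannot improve the exponent of the $O(\ln N)$ guarantee of backpressure.

We have not obtained an approximation scheme for short packets, where adaptation to the fading matters. The networks in Theorems 2 and 5 do not follow a geometric path-loss law, so smaller gains and faster algorithms remain possible under such a law.

## Appendix A: Proof of Lemma 2

Put $\theta=\varepsilon/\mu_{\max}$, so that $e^{-\theta\varepsilon}\le\varepsilon/N^2$.

### A. The outer bounds

Fix a policy, a packet and a receiver. Let $S$ be the information received about the packet, and let $\bar S$ be the sum of the means of the same transmissions. By (1), $\mathbb Ee^{\theta R}\le e^{\theta\mu/(1-\varepsilon)}$. Hence $\exp\{\theta(S-\bar S/(1-\varepsilon))\}$ is a nonnegative supermartingale.

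By Ville's maximal inequality, it stays below $e^{\theta\varepsilon}$ forever with probability at least $1-\varepsilon/N^2$. On that event, $S\ge1$ implies $\bar S\ge(1-\varepsilon)^2$. Call the packet *good* if the event holds at all receivers. A packet is good with probability at least $1-\varepsilon$.

For a delivered good packet, list the nodes in the order in which they were informed, up to $c$. Give each node the number of timeslots it spent on the packet, divided by $(1-\varepsilon)^2$. This is a schedule. The total priced airtime in $t$ timeslots is at most $t\sum_nw_n$, so
$$(1-\varepsilon)^2\sum_{s,c}C_s^{(c)}(w)\big(\mathbb EY_s^{(c)}(t)-\varepsilon\lambda_s^{(c)}t\big)\le t\sum_nw_n.$$
Fatou's lemma and (3) give the outer inclusion.

For a single-transmitter policy, apply the same argument to each of the at most $N^2$ links. A delivered good packet then has a path from $s$ to $c$ on which each link $(n,k)$ was used for at least $(1-\varepsilon)^2/\mu_{nk}$ timeslots. Thus $C_s^{(c)}(w)$ can be replaced by $d_w(s,c)$.

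### B. The inner bound

Represent $\lambda\in\Lambda_{\rm FL}$ by finitely many schedules with rates $f_\sigma$. Choose $a$ with $(1-\varepsilon)^2<a<(1+\varepsilon)^{-2}$.

In each frame of $F$ timeslots, launch a batch of $B_\sigma=\lfloor af_\sigma F\rfloor$ attempts on $\sigma$, using dummy packets when necessary. Node $v_i$ serves the batch $i$ frames later, for $\lceil(1+\varepsilon)^2B_\sigma t_{v_i}\rceil$ timeslots. It divides them as evenly as possible among the attempts, assigning the remainder at random. For large $F$, every node's work fits in a frame.

An attempt succeeds if every node of the schedule after the source collects at least 1 from its predecessors within that attempt. Failed packets rejoin the source queue, which has kept a copy.

To bound the failure probability, we may pretend that all assigned transmissions occur. The number of timeslots that a node gives an attempt is a constant plus a Bernoulli variable, independently across nodes. By (1), $\mathbb Ee^{-\theta R}\le1-\theta\mu/(1+\varepsilon)$. Each receiver's total $S$ has mean at least $(1+\varepsilon)^2$, so
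$$\Pr\{S<1\}\le e^\theta\,\mathbb Ee^{-\theta S}\le e^{\theta-\theta\mathbb ES/(1+\varepsilon)}\le e^{-\theta\varepsilon}.$$
An attempt therefore succeeds with probability at least $1-\varepsilon$.

For each pair with $\lambda_s^{(c)}>0$, the numbers of successful attempts launched in successive frames are i.i.d. For large $F$, their mean exceeds $(1-\varepsilon)^3\lambda_s^{(c)}F$. No dummy is used when the number of undelivered packets of the pair exceeds a fixed constant. The strong law of large numbers now shows that $(1-\varepsilon)^3\lambda$ is supported. ∎

## Appendix B: Proof of Theorem 1

Fix $\mathbf Q$ as in (4), $\theta>0$, and a policy that supports $\lambda$. Write $w_n=w_n(\mathbf Q)$ and $\gamma=\theta+2$.

We first note that
$$T_{nk}>\gamma\quad\Longrightarrow\quad(1-\gamma/T_{nk})\,\mathbb Ee^{\theta R_{nk}}\le1.\tag{7}$$
Indeed, (2) gives $\theta\mu_{nk}\le\theta/(T_{nk}-2)\le\gamma/T_{nk}<1$, and (1) applies.

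Follow one packet from $s$ to $c$, and place node $n$ at $x_n=Q_s^{(c)}-Q_n^{(c)}$. Then $x_s=0$, $x_c=Q_s^{(c)}$, and $x_k-x_n\le w_nT_{nk}$ on every link.

Define a barrier $b$, initially 0. Each transmission of the packet by a node $n$ increases $b$ by $\gamma w_n$. At the end of a timeslot, $b$ is raised to the largest position of an informed node, if that is larger. Thus $b\ge x_n$ whenever $n$ transmits.

Let $S_k$ be the total information that $k$ has received about the packet. Define
$$\Phi=b+\frac1{e^\theta-1}\sum_{k\text{ uninformed}}(x_k-b)^+\big(e^{\theta S_k}-1\big),$$
where the set of uninformed nodes is updated at the end of each timeslot. Initially $\Phi=0$, and always $\Phi\ge b\ge0$.

*Effect of a transmission.* Reveal the transmissions of a timeslot one at a time, and consider one by node $n$. Terms with $k\notin\mathcal K_n$ cannot increase. For $k\in\mathcal K_n$, put $d=(x_k-b)^+$ and $d'=(d-\gamma w_n)^+$. Since $b\ge x_n$, we have $d\le w_nT_{nk}$, and so
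$$d'\le d\,(1-\gamma/T_{nk})^+.$$
Either $d'=0$ or (7) applies. In both cases, conditionally on the past,
$$\mathbb E\big[d'e^{\theta(S_k+R_{nk})}\big]\le d\,e^{\theta S_k}.$$
The term of $k$ in the sum therefore increases in expectation by at most $d-d'\le\gamma w_n$. So $\Phi$ increases in expectation by at most $Gw_n$, where $G=\gamma(1+\Delta/(e^\theta-1))$.

*Effect of decoding.* If a newly informed node $k$ raises the barrier, it raises it by $x_k-b$. Since $S_k\ge1$, removing its term lowers $\Phi$ by at least that amount. The other terms can only decrease or disappear. So $\Phi$ does not increase.

Once the packet is delivered, $\Phi\ge x_c$. For every $t$ we conclude that
$$Q_s^{(c)}\Pr\{\text{delivered by }t\}\le G\sum_nw_n\,\mathbb E[\text{timeslots that }n\text{ spends on the packet by }t].$$
Summing over packets gives $\sum_{s,c}Q_s^{(c)}\mathbb EY_s^{(c)}(t)\le Gt\sum_nw_n$. By Fatou's lemma and (4), $\lambda/G\in\Lambda_{\rm HOP}$. The choice $\theta=\ln(1+\Delta\ln\Delta)$ gives the asymptotic bound. ∎

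## Appendix C: Proof of Theorem 2

A *track* consists of nodes at positions $0=x_0<\dots<x_m=X$, forward links, and weights $w_n\ge0$ with $w_m=0$, such that
$$\sum_{n:\,n\to k}\frac{w_n}{x_k-x_n}\ge1\qquad(1\le k\le m).\tag{8}$$
Only nodes of positive weight have outgoing links. The *speed* of the track is $X/\sum_nw_n$. Scaling positions and weights by a common factor preserves (8) and the speed. Tracks can be concatenated by identifying the last node of one with the first node of the next.

### A. Constructing fast tracks

We show that for each integer $v\ge1$ there is a track of speed $v$ and out-degree at most $D_v$, where
$$D_1=1,\qquad D_{v+1}=D_v+\Big\lceil\frac{2e^{v+3}}{v+2}\Big\rceil.$$
For $v=1$, take a single link.

Given a track of speed $v$, put $y=2/(v+2)$ and $P=\lceil ye^{v+3}\rceil$. Let $X>P$ and $g$ be large integers. Tile the intervals
$$[0,P-y]\quad\text{and}\quad[j,j+1-y]\quad(P\le j<X)$$
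with concatenated copies of the given track, each scaled to length $1/(g(v+2))$. Add a last node at $X$. Call the nodes at $P,P+1,\dots,X$ *landing nodes*. Link each node of positive weight, at position $x$, to all landing nodes in $(x,x+P]$. This adds at most $P$ to its out-degree.

Every node other than the origin and the landing nodes satisfies (8) within a copy. For a landing node at $j$, the tiled region contains $[j-i-1,j-i-y]$ for $0\le i<P$. As $g\to\infty$, the weights on the tiled region converge to the uniform density $1/v$. Hence $v$ times the left side of (8) is, in the limit, at least
$$\sum_{i=0}^{P-1}\ln\frac{i+1}{i+y}\ \ge\ \ln\frac1y+(1-y)(\ln P-1)\ \ge\ v+y\ln\frac1y\ >\ v.$$
Here we used $\ln\frac{i+1}{i+y}\ge\frac{1-y}{i+1}$ for $i\ge1$, and $(1-y)(v+2)=v$. So (8) holds for large $g$.

As $X\to\infty$, the speed tends to $v/(1-y)=v+2$. Take $X$ large and increase the weights so that the speed is exactly $v+1$.

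The recursion gives $D_v=O(e^v/v)$. Out-degree $\Delta$ therefore allows a speed $v\ge\ln\Delta+\ln\ln\Delta-O(1)$.

### B. From speed to throughput

Give each link of the track independent Rayleigh fading with mean $\mu_{nk}=\zeta w_n/(x_k-x_n)$. Any positive mean is obtained by a suitable mean SNR. The traffic goes from the first node to the last. For any $\varepsilon$, a small enough $\zeta$ makes the packets $\varepsilon$-long.

By (8), airtime $1/\zeta$ at every node is a schedule. Lemma 2 gives $\rho_{\rm MIA}\ge(1-\varepsilon)^3\zeta$.

With the weights as prices, every source–destination path has length $X/\zeta$. Lemma 2 gives $\rho_{\rm ST}\le(1-\varepsilon)^{-3}\zeta/v$. Also $\rho_{\rm HOP}\le\zeta/v$, by (2) and (4) with $Q_n=X-x_n$.

The ratio is at least $(1-\varepsilon)^6v$, which exceeds $v-1$ for small $\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

We use a multi-timeslot Lyapunov drift, as in [4]. Let $T=\max T_{nk}$. No backlog changes by more than $A=N+A_{\max}$ per timeslot. Fix a window of $D$ timeslots and condition on the past. Let $\mathbf Q$ be the backlog at its start, and let $\|\mathbf Q\|$ be the sum of its entries.

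Give a handover of commodity $c$ from $n$ to $k$ the reward $Q_n^{(c)}-Q_k^{(c)}$. Let $Z_n$ be the total reward of node $n$ in the window. The expected change of $\sum_{n,c}(Q_n^{(c)})^2$ is at most
$$N^2A^2D^2+2D\sum_{n,c}\lambda_n^{(c)}Q_n^{(c)}-2\sum_n\mathbb EZ_n.\tag{9}$$

Consider the at most $D$ epochs of node $n$ that start in the window. Let $z_i$ be the reward of epoch $i$ and $T_i$ its conditional mean length, with $z_i=0$ and $T_i=1$ for idling. The backlogs at its start differ from $\mathbf Q$ by at most $AD$, so
$$z_i/T_i\ge w_n(\mathbf Q)-4AD.$$
An epoch already in progress has expected remaining length at most $T$, since accumulated information can only help. Hence $\mathbb E\sum_iT_i\ge D-T$.

The sum $\sum_iz_i$ differs from $Z_n$ only through the two boundary epochs, each by at most $\|\mathbf Q\|$. Since $w_n(\mathbf Q)\le\|\mathbf Q\|$,
$$\mathbb EZ_n\ge Dw_n(\mathbf Q)-(T+2)\|\mathbf Q\|-4AD^2T.$$

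Theorem 1 and (4) give $\sum_nw_n(\mathbf Q)\ge\sum_{n,c}\lambda_n^{(c)}Q_n^{(c)}+\varepsilon\|\mathbf Q\|$. Choose $D$ with $\varepsilon D\ge N(T+2)+1$. Then (9) is at most a constant minus $2\|\mathbf Q\|$. Summing over consecutive windows bounds the mean backlog at their starts, and backlogs change by at most $AD$ within a window. ∎

## Appendix E: Proof of Theorem 4

Let OPT be the optimal cost after rescaling. A path is a schedule, so $\mathrm{OPT}\le N^2/\varepsilon$. In any schedule, each node $k\ne s$ gets at least $1/N$ from some predecessor $n$, and then $1/r_{nk}\le Nt_n$. Tracing these predecessors back from $c$ gives a path of length at most $N\cdot\mathrm{OPT}$. Hence $\mathrm{OPT}\ge N/\varepsilon$.

### A. Every path in the state graph gives a schedule

A sketch satisfying (5) always exists. Draw $q$ independent samples from the mixture of $Z'$ and $Z''$. By Hoeffding's inequality, they violate (5) with probability at most $2N^2e^{-2q\eta^2}<1$.

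By induction, the sketch of a block of size $2^a$ gives the fraction of its letters in each set of (5) to within $a\eta$. Every nonempty superlevel set of $r_{\cdot k}$ is such a set. Integrating over the levels up to $K/|I|$ shows that each block contributes an error of at most $K\ell\eta$ to (6). There are at most $2\ell$ blocks. So the left side of (6) is within $\varepsilon$ of
$$\sum_I\sum_{i\in I}\min\{r_{u_ik},K/|I|\}.\tag{10}$$

A node that passes the test has therefore received at least $1-2\varepsilon$. Given a path, order the nodes by when they first become the head or enter a register, and stop at $c$. Give each node the cost of the moves made while it was the head, divided by $1-2\varepsilon$. This is a schedule.

### B. One starting node suffices

**Lemma 3.** *Consider a sequence of distinct nodes ending at $c$, a set $F$ of its nodes, and positive demands at the nodes outside $F$. Suppose that some airtimes meet each demand from the preceding nodes. Then there is a subsequence ending at $c$ whose first node is its only member of $F$, and whose demands can be met with no larger total airtime.*

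*Proof.* If $c\in F$, take the subsequence $(c)$. Otherwise take a shortest subsequence ending at $c$ whose demands can be met with no larger total airtime. Let it have $g$ nodes outside $F$ and $f$ nodes in $F$.

The linear program that minimizes airtime has $g$ demand constraints. It therefore has an optimal solution with at most $g$ positive variables. By minimality, all $f+g-1$ nodes other than $c$ have positive airtime. Thus $f\le1$. The first node has no predecessor, so it lies in $F$. ∎

### C. The state graph contains a short path

After $j$ letters, the *residual demand* of node $k$ is $1-\sum_{i\le j}r_{u_ik}$. We maintain a *plan*. This is a sequence of distinct nodes from the head to $c$, with airtimes that meet the residual demand of every node but the first. The initial plan is an optimal schedule.

Let $2^{a(j)}$ be the largest power of two dividing $j$. Call $k$ *near at time $j$* if $r_{u_ik}\ge K/2^{a(j)}$ for some $i\le j$. For $j=1,2,\dots$, until the head is $c$, do the following.

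1. Append the head as $u_j$. Reduce its planned airtime by 1, or delete it from the plan if that airtime was at most 1.
2. Let $F_j$ consist of the plan nodes that equal $u_j$, have nonpositive residual demand, or are near at time $j$. It contains the first node of the plan. Apply Lemma 3 with $F_j$.
3. Make the first node of the resulting plan the head.

The planned airtime plus the number of plan nodes falls by at least 1 in each round. The word therefore has length $M'\le\mathrm{OPT}+N\le(1+\varepsilon)\mathrm{OPT}\le M$.

A member of $F_j$ is either deleted in round $j$ or is the head afterwards. A node that ceases to be the head is deleted, and deleted nodes never return. So if $k$ newly becomes the head in round $j$, it was not near at any earlier time. We justify the switch to $k$ in two cases.

*Case 1: $k$ is not near at time $j$.* Its residual demand is then nonpositive. Let $i$ lie in a block of size $2^a$. At least $2^a-1$ letters follow this block, so $[i,j]$ contains a multiple $j'$ of $2^a$. Since $k$ was not near at time $j'$, we have $r_{u_ik}<K/2^a$. No term of (10) is truncated, so (10) is at least 1 and $k$ passes the test.

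*Case 2: $k$ is near at time $j$, through the letter $u_i$.* Put $a=a(j)$. Then $i>j-2^a$. Otherwise $k$ would already have been near at time $j-2^a$, which is divisible by $2^{a+1}$. Insert a move that reserves $k$ in register $a$ immediately after $u_i$ is transmitted. It costs at most $2^a/K$. For fixed $a$ the intervals $(j-2^a,j]$ are disjoint, so the register is not overwritten before the switch.

The reservations cost at most $\sum_{j\le M'}2^{a(j)}/K\le\ell M'/K=\varepsilon M'$. The algorithm thus returns a schedule of cost at most $(1+\varepsilon)^2\mathrm{OPT}/(1-2\varepsilon)$. The state graph has size $N^{O(\ell q)}$, and $\ell q=O(\ell^8/\varepsilon^4)$. This proves (a).

### D. From cost to throughput

We use multiplicative weights, as in Garg and Könemann [12]. Start with $w_n=1$ and zero loads.

In each iteration, use (a) to choose one schedule $\sigma(s,c)$ for each pair with positive traffic. Put $a_n=\sum_{s,c}\lambda_s^{(c)}t_n^{\sigma(s,c)}$ and $x=1/\max_na_n$. Route $x\lambda$ on these schedules, add $xa_n$ to the load of $n$, and multiply $w_n$ by $1+\varepsilon xa_n$. Stop when the largest load $U$ reaches $\varepsilon^{-2}\ln N$. Each iteration adds 1 to some load, so there are $O(N\varepsilon^{-2}\ln N)$ iterations.

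By (3) and part (a), $\sum_nw_na_n\le(1+O(\varepsilon))\sum_nw_n/\rho_{\rm FL}(\lambda)$ in every iteration. If $X$ is the sum of the values $x$, the final prices satisfy
$$(1+\varepsilon)^U\le\sum_nw_n\le N\exp\{\varepsilon(1+O(\varepsilon))X/\rho_{\rm FL}(\lambda)\}.$$
Thus $X/U\ge(1-O(\varepsilon))\rho_{\rm FL}(\lambda)$. Dividing all rates by $U$ makes them feasible. Lemma 2 and the policy of Appendix A prove (b). ∎

## Appendix F: Proof of Theorem 5

The reduction uses large partial assignments as nodes, following birthday repetition [13], and a biclique argument in the spirit of [11]. A throughput problem also requires that the load be spread evenly over the nodes. We arrange this by masking the assignment, an idea taken from zero-knowledge proofs [14].

### A. Masked tests

We use Dinur's PCP theorem [15], as stated in [11, Theorem 6]. It maps a formula with $\nu$ clauses, in polynomial time, to a 3SAT formula with $O(\nu\operatorname{polylog}\nu)$ clauses in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses. After padding, there are at least $\nu$ clauses, and each has three distinct variables.

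For each variable $i$, introduce two bits $a_i,b_i$. Identify $\mathbb F_2^3$ with $\mathbb F_8$. For a clause $C$, let $a_C,b_C\in\mathbb F_8$ collect the bits of its variables, and let $e_C$ be its falsifying assignment. Introduce further symbols $\sigma_C\in\mathbb F_8\setminus\{0\}$ and $\alpha_C,\beta_C\in\mathbb F_8$, and three *tests*:
$$\alpha_C=\sigma_C(a_C+e_C),\qquad\beta_C=\sigma_Cb_C,\qquad\alpha_C\ne\beta_C.$$
Each test has 56 solutions in its own symbols. Together the three tests imply $a_C+b_C\ne e_C$. Let $m$ be the number of tests. In the unsatisfiable case, every assignment of the symbols fails at least $5\eta m$ tests, for some constant $\eta>0$.

In the satisfiable case, let $z$ be a satisfying assignment. Choose all $a_i$ and $\sigma_C$ independently and uniformly, put $b_i=z_i+a_i$, and define $\alpha_C,\beta_C$ by the first two tests. All tests then hold.

Moreover, each test sees a uniform one of its 56 solutions. This is immediate for the first two. For the third, $\alpha_C+\beta_C=\sigma_C(z_C+e_C)$ is uniform and nonzero, and $\alpha_C$ is uniform given $\sigma_C$. These views are independent across clauses with disjoint variables.

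### B. Questions

Fix $\xi\in(0,1/3)$ and put $\kappa=\lceil m^{1-\xi}\rceil$. A *question* is a set of $\kappa$ tests whose clauses have pairwise disjoint variables. We need $L=\lfloor\exp(c_1\kappa^2/m)\rfloor$ questions, for a small constant $c_1>0$, with pairwise intersections of size at most $(1+\eta)\kappa^2/m$.

Draw a question one test at a time, uniformly among the permitted tests. For large $m$, each draw lies in a given question with conditional probability at most
$$\kappa/(m-O(\kappa))\le(1+\eta/2)\kappa/m.$$
By a Chernoff bound, the intersection is too large with probability at most $\exp(-c_1\kappa^2/m)$. Any family of fewer than $L$ such questions can therefore be extended. Exhaustive search builds the family in time $2^{O(\kappa\ln m)}$.

Let $h_0=\lceil m/(\eta\kappa)\rceil$. By the Cauchy–Schwarz inequality, the number of tests covered by any $h_0$ of the questions is at least
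$$\frac{(h_0\kappa)^2}{h_0\kappa+h_0^2(1+\eta)\kappa^2/m}\ge(1-2\eta)m.\tag{11}$$

### C. The network

At each position $p=1,\dots,L$, place $M_p=56^\kappa$ nodes. They are labelled by the joint solutions of the tests in question $p$. Place the source at position 0, with $M_0=1$, and the destination at $X=L+1$. Both have empty labels. Then $\ln N=\Theta(\kappa)$.

Write $x_n$ for the position of node $n$, and $\mathsf H_p$ for the $p$th harmonic number. A node at position $p\le L$ has price $w_n=1/(M_p\mathsf H_{p+1})$, and the destination has price 0. Thus $\sum_nw_n=O(X/\ln X)$.

There is a link from $n$ to $k$ if $x_n<x_k$ and their labels agree on all common symbols. It has Rayleigh fading with
$$\mu_{nk}=\frac{\zeta w_n}{x_k-x_n},\qquad\zeta=1/N.$$
For large $N$, Lemma 2 applies with $\varepsilon=1/4$. So $\rho_{\rm MIA}=\Theta(\rho_{\rm FL})$.

### D. The satisfiable case

The random assignment of Part A selects one node at each position. Each selected node is uniform at its position, and all selected labels agree. Give the selected node at position $p\le L$ the airtime $M_p/\zeta$. The selected node at position $j$ receives
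$$\sum_{p<j}\frac1{\mathsf H_{p+1}(j-p)}\ge1.$$
This is a schedule of cost $\sum_nw_n/\zeta$. Every transmitter in the network has mean airtime $1/\zeta$, so $\rho_{\rm FL}\ge\zeta$.

### E. The unsatisfiable case

Put $h=h_0+1$. The network has the following property.

**(P)** *No $h$ nodes at distinct positions all have links to the same $h$ nodes at distinct positions.*

Suppose otherwise. Each side contains $h_0$ nodes with nonempty labels. Give each symbol that occurs in a receiving label a value from one such label, and assign the other symbols arbitrarily. By (11), at least $(1-4\eta)m$ tests are covered on both sides. On each of these tests, our assignment agrees with a sending label that covers it, so the test holds. This contradicts Part A.

Now fix any schedule and put $u_n=\zeta w_nt_n$. Each of its nodes $k\ne s$ satisfies
$$\sum_{n\text{ before }k,\ n\to k}\frac{u_n}{x_k-x_n}\ge1.\tag{12}$$
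Set $J=32h(\ln4X)^{h+1}$ and $\gamma=8\ln J$. For large $m$, $\gamma\ge8h$. We prove that
$$\sum_nu_n\ge X/(2\gamma).\tag{13}$$

*The barrier.* Start with $b=0$ and process the nodes in schedule order. At node $k$, first increase $b$ by $y_k=(x_k-b)^+$, and then by $\gamma u_k$. At the end,
$$X\le\gamma\sum_nu_n+\sum_ky_k.$$
It suffices to show that $\sum_ky_k\le X/2$.

Call $k$ a *leader* if $y_k>0$. Leaders have strictly increasing positions, so those with $y_k<1/4$ contribute at most $X/4$.

For a leader $k$, let $U(D)$ be the sum of $u_n$ over the earlier nodes with $x_k-x_n\le D$. After the first step at the first of these nodes, $b\ge x_k-D$. Just before $k$ is processed, $b=x_k-y_k$. Hence $\gamma U(D)\le(D-y_k)^+$. For $D\ge y_k$, it follows that
$$\sum_{\substack{n\text{ before }k\\x_k-x_n\le D}}\frac{u_n}{x_k-x_n}=\frac{U(D)}D+\int_0^D\frac{U(r)}{r^2}\,dr\le\frac{\ln(D/y_k)}\gamma.\tag{14}$$

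*Counting leaders.* Divide the remaining leaders into classes $Y\le y_k<2Y$, where $Y\ge1/4$ is a power of two. There are at most $2\ln4X$ classes. Fix a nonempty class.

By (12) and (14), each of its leaders receives at least $1/2$ from nodes at distance more than $JY$. In particular, $JY<X$. Cover $(0,X]$ with at most $2X/(JY)$ windows of length $JY$.

In one window, let $k^*$ be the last leader of the class. Give each node $n$ before $k^*$ the weight $\omega_n=u_n/(x_{k^*}-x_n)$. Three facts hold.

- The total weight is at most $(\ln4X)/\gamma$, by (14).
- Each position has weight at most $1/\gamma$, since $U(D)\le D/\gamma$.
- For each leader $k$ of the class in the window, the nodes with links to $k$ have total weight at least $1/4$. This is because $x_{k^*}-x_n\le2(x_k-x_n)$ whenever $x_k-x_n>JY$.

Give an ordered $h$-tuple of nodes the product of their weights. For each such leader $k$, the tuples with distinct positions whose nodes all have links to $k$ weigh at least $(1/4-h/\gamma)^h\ge8^{-h}$ in total. By (P), a tuple is counted for fewer than $h$ leaders. The number of leaders of the class in the window is therefore at most
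$$h\big(8(\ln4X)/\gamma\big)^h\le h(\ln4X)^h.$$

Summing $y_k<2Y$ over all windows and classes gives at most $8Xh(\ln4X)^{h+1}/J=X/4$. This proves (13).

Every schedule thus costs at least $X/(2\gamma\zeta)$. By (3), $\rho_{\rm FL}=O(\gamma\zeta/\ln X)$.

### F. Choice of parameters

We have $\ln X=\Theta(m^{1-2\xi})$ and $\gamma=O(m^\xi\ln m)$. The throughputs in the two cases therefore differ by a factor
$$\Omega\big(m^{1-3\xi}/\ln m\big).$$
The optimal costs differ by the same factor. These costs are the minimum delays for the rates $\mu_{nk}/w_n$, which are also at most $1/N$. The network has $\ln N=\Theta(m^{1-\xi})$ and is built in time $2^{O(m^{1-\xi}\ln m)}$.

For (a), take $\xi=\beta/4$. The gap then exceeds $(\ln N)^{1-\beta}$ for large $m$. For (b), take $\xi=0.33$. The gap tends to infinity, and the algorithm runs in time $\exp(O(m^{0.67\cdot1.49}))=\exp(O(m^{0.9983}))$.

Since $m=O(\nu\operatorname{polylog}\nu)$, either algorithm decides 3SAT in time $O(2^{\nu^{1-\delta}})$ for some $\delta>0$. ∎
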